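# A Short Proof of the Error Bound for Unlabeled Compressive Sensing with Known Correspondences

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the error bound of Sresth, Mulleti and Rajwade for the augmented robust Lasso, which estimates a sparse vector from sparsely permuted measurements when some correspondences are known. The original proof combines a restricted eigenvalue theorem for Gaussian matrices with a separate incoherence estimate. We replace both by one observation: after scaling, the error vector is the mean of a low-variance random vector taking values in a fixed, small, finite set. A Chernoff bound on that set and a variance calculation then suffice. The proof needs no Gaussian comparison inequality, chaining, peeling or sparse eigenvalue bound. It gives the same rate and probability as the original theorem, with a smaller constant in the error bound.

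## 1 Introduction

In unlabeled sensing, a vector $\beta^*\in\mathbb R^p$ must be recovered from linear measurements that arrive in the wrong order:
$$y=PA\beta^*+w. \tag{1}$$
Here $A\in\mathbb R^{N\times p}$ is known, $P$ is an unknown permutation matrix, and $w$ is noise. Sresth et al. (2025) treat the case where $N<p$, $\beta^*$ is sparse, $P$ moves few entries, and some measurements are known to be in place. Their Theorem 1 bounds the error of the augmented robust Lasso (AR-Lasso), which estimates $\beta^*$ together with the corruption caused by $P$.

The difficulty in such a theorem is to bound an augmented matrix of the form $[A,\ I]$ from below on all possible error vectors. Following Nguyen & Tran (2013), Sresth et al. expand the square and estimate the pieces separately. For $A$, they import the theorem of Raskutti et al. (2010), which rests on Gordon's comparison inequality, Gaussian concentration and peeling. For the cross term, they import the incoherence lemma of Nguyen & Tran.

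Several other routes are known. Thompson & Dalalyan (2018) and Dalalyan & Thompson (2019) weaken the assumptions of Nguyen & Tran, again using comparison inequalities, concentration and peeling. Chen & Liu (2017) use a matrix deviation inequality based on generic chaining. For matrices with i.i.d. entries, Davenport et al. (2009) and Li (2013) prove a two-sided restricted isometry property for $[A,\ I]$. That route is elementary, but it has two stages: nets pass from individual vectors to all sparse vectors, and a decomposition into sorted blocks passes from sparse vectors to the error.

**Maurey's Empirical Method:** The closest arguments to ours are those of Oliveira (2013, Lemma 5.1) and Lecué & Mendelson (2017, Lemma 2.7); see also Rudelson & Zhou (2013). They write a vector as the mean of a random average of signed coordinate vectors, an idea due to Maurey (Pisier, 1981). We borrow their variance calculation. They apply it to a lower bound on *all* sparse vectors, which has to be proved first. At a fixed scale, however, the averages take only finitely many values, so a direct union bound makes that first stage unnecessary. Counting these averages is classical, and Livshyts (2021) similarly combines random rounding with pointwise estimates to study smallest singular values.

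### 1.1 Our Contribution

1. We prove the required lower bound in one stage (Lemma 2), by applying Maurey's method to the whole augmented matrix with a separate sample size for each block. The cross term is never estimated, so no incoherence lemma is needed.

2. We deduce Theorem 1 of Sresth et al. (2025), for arbitrary positive definite covariance and for their noise-dependent regularization parameters. The complete proof is in Appendices A and B and imports no result from the papers above.

## 2 Problem Formulation and Notations

We work with equation 1, where $N<p$, under the following assumptions.

(C1) The rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Independently, $w\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma>0$.

(C2) The vector $\beta^*$ has at most $k$ non-zero entries, where $k\ge1$.

(C3) The first $m$ measurements are in place, where $0\le m<N$.

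(C4) At most $s$ of the other $n=N-m$ measurements are out of place.

Splitting the rows into the first $m$ and the last $n$ gives
$$y_1=A_1\beta^*+w_1,\qquad y_2=A_2\beta^*+\sqrt n\,e^*+w_2, \tag{2}$$
where $e^*\in\mathbb R^n$ has at most $s$ non-zero entries. We use nothing else about $e^*$, so its dependence on $A$ is harmless.

| Symbol | Meaning |
|---|---|
| $\mu=C_{\min}(\Sigma)$ | smallest eigenvalue of $\Sigma$ |
| $M=C_{\max}(\Sigma)$ | largest eigenvalue of $\Sigma$ |
| $\xi$ | largest diagonal entry of $\Sigma$, so that $\mu\le\xi\le M$ |
| $\kappa$ | the ratio $\xi/\mu\ge1$ |
| $\rho\in(0,1)$ | constant balancing the two penalties |
| $\theta$ | $\rho^2\log n$ |

Table 1: Notation.

## 3 Augmented Robust Lasso

The AR-Lasso estimate $(\tilde\beta,\tilde e)$ is any minimizer of
$$L(\beta,e)=\frac1{2N}\|y_1-A_1\beta\|_2^2+\frac1{2N}\|y_2-A_2\beta-\sqrt n\,e\|_2^2+\lambda_\beta\|\beta\|_1+\lambda_e\|e\|_1. \tag{3}$$
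This is the objective that Sresth et al. analyze (equation 3 of their supplement). Their main text prints the weights $1/(2m)$ and $1/(2n)$ instead. Appendix C shows that the theorem fails with those weights, so equation 3 is the correct reading.

For $x=(h,u)\in\mathbb R^p\times\mathbb R^n$, define
$$Hx=\frac{Ah}{\sqrt N}+\begin{bmatrix}0_m\\u\end{bmatrix},\qquad |x|^2=h^T\Sigma h+\|u\|_2^2. \tag{4}$$
For fixed $x$, the vector $Hx$ is Gaussian with covariance $(h^T\Sigma h)I_N/N$, and $\mathbb E\|Hx\|_2^2=|x|^2$.

### 3.1 Theoretical Guarantees for AR-Lasso

The first lemma collects standard facts about a single Gaussian vector.

**Lemma 1 (Gaussian tails).**

*(a) Let $Z\sim\mathcal N(\nu,\tau^2I_N/N)$. Then $\|Z\|_2^2\ge\frac14\mathbb E\|Z\|_2^2$ except with probability at most $\mathrm e^{-N/8}$. If $\nu=0$, then $\|Z\|_2^2\le2\,\mathbb E\|Z\|_2^2$ except with probability at most $\mathrm e^{-N/8}$.*

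*(b) Let $d\ge128$ and $g\sim\mathcal N(0,\Gamma)$ in $\mathbb R^d$, where $\Gamma\succeq v_-I\succ0$ and $\max_j\Gamma_{jj}\le v_+$. Except with probability at most $3/(2d)$,*
$$\tfrac12v_-\log d\le\|g\|_\infty^2\le4v_+\log d.$$

The second lemma replaces both the restricted eigenvalue condition and the incoherence condition.

**Lemma 2 (Lower bound for the augmented matrix).** *Suppose that $N\ge200\log p$ and $p\ge3$. With probability at least $1-2\mathrm e^{-N/16}$, every $x=(h,u)$ with*
$$\xi\log p\,\|h\|_1^2+\|u\|_1^2\le\frac N{6400}\,|x|^2 \tag{5}$$
*satisfies $\|Hx\|_2^2\ge|x|^2/8$.*

The usual Lasso inequality places the error in the set described by equation 5, which gives the main result.

**Theorem 1.** *Assume (C1)–(C4), fix $\rho\in(0,1)$, and take*
$$\lambda_\beta=\frac2\rho\,\frac{\|A^Tw\|_\infty}N,\qquad\lambda_e=\frac{2\sqrt n}N\|w_2\|_\infty. \tag{6}$$
*Let $c_5=2^{-23}$ and $c_6=2^{25}/\rho^2$. If $\rho^2\log n\ge1$, one may instead take $c_6=2^{25}$. Suppose that*
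$$s\le\min\left(\frac Nn\,\frac\xi\mu\,\frac{k\log p}{\rho^2\log n},\ c_5\frac\mu Mn\right),\qquad n\ge c_6\frac{\xi M}{\mu^2}\,k\log p. \tag{7}$$
*Then, with probability greater than $1-2/p-2/n$, every minimizer of $L$ satisfies*
$$\|\tilde\beta-\beta^*\|_2+\|\tilde e-e^*\|_2\le6\sigma k_l^{-2}\max\left(\frac1\rho\sqrt{\frac{\xi k\log p}N},\ \sqrt{\frac nN\,\frac{s\log n}N}\right), \tag{8}$$
*where $k_l^{-2}=24\,(1/\mu+N/n)$.*

**Remarks on Theorem 1:**

1. The conditions in equation 7 are hypotheses of the original theorem, where $c_5$ and $c_6$ are sufficiently small and sufficiently large constants. We have not optimized them. The other two hypotheses there, $s\le c_1N/(\rho^2\log n)$ and $N\ge c_2\kappa k\log p$, need not be imposed separately. We assume no eigenvalue or incoherence condition on $A$.

2. The original proof has $k_l^{-2}>K:=\max(512/\mu,\,32N/n)$. Our value is at most $(24/512+24/32)K<K$, so equation 8 implies the original bound.

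3. The ratio $\lambda_e/\lambda_\beta$ is random, and the original proof replaces it by a ratio of upper bounds. Controlling it also requires lower bounds, which is why Lemma 1(b) is two-sided. Our probability accounts for both $A$ and $w$. We take $\sigma>0$ because both penalties vanish otherwise.

4. The constants are absolute for $\rho\ge1/\sqrt{\log n}$. This includes the choice $\rho=1/\sqrt{\log n}$ with which Nguyen & Tran allow $s$ proportional to $n$. Some dependence on $\rho$ is unavoidable as $\rho\to0$ (Appendix C).

## 4 Conclusion

The AR-Lasso error bound follows from tail bounds for individual Gaussian vectors, a count of finitely many averages, and the usual Lasso inequality. In the lower bound for the augmented matrix, the corruption block only shifts the mean of a Gaussian vector, so it needs no separate theory.

## A Proof of Theorem 1

Since $\xi\le M$, equation 7 gives $\kappa^2k\log p\le n/c_6$, and hence $\kappa\theta s\le N/c_6$. In particular, $p>n\ge128$ and $N\ge200\log p$. Both choices of $c_6$ satisfy $\min(c_6,c_6\theta)\ge2^{25}$, so
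$$D:=\Big(1+\frac1\theta\Big)\kappa k\log p+(1+\kappa\theta)s\le\Big(\frac2{c_6}+\frac1{c_6\theta}+c_5\Big)N\le2^{-22}N. \tag{9}$$

**The good event.** Put $a=\lambda_\beta$ and $b=\sqrt{N/n}\,\lambda_e=2\|w_2\|_\infty/\sqrt N$. Conditioning on $w$ shows that $g=A^Tw/\|w\|_2$ has law $\mathcal N(0,\Sigma)$, and $a=2\|w\|_2\|g\|_\infty/(\rho N)$. Apply Lemma 1(a) to $w/\sqrt N$, and Lemma 1(b) to $g$ and $w_2$. This gives
$$\frac{\sigma^2\mu\log p}{2\rho^2N}\le a^2\le\frac{32\sigma^2\xi\log p}{\rho^2N},\qquad\frac{2\sigma^2\log n}N\le b^2\le\frac{16\sigma^2\log n}N. \tag{10}$$
We work on the event where these bounds and the conclusion of Lemma 2 hold. Since $\mathrm e^{-N/16}\le p^{-12}$, its complement has probability at most
$$2\mathrm e^{-N/8}+\frac3{2p}+\frac3{2n}+2\mathrm e^{-N/16}<\frac2p+\frac2n.$$

**The Lasso inequality.** This step is standard (Bickel et al., 2009). Let
$$h=\tilde\beta-\beta^*,\qquad u=\sqrt{n/N}\,(\tilde e-e^*),\qquad x=(h,u).$$
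In these coordinates the penalty is the norm $\Omega(x)=a\|h\|_1+b\|u\|_1$. Let $J$ be the support of $(\beta^*,e^*)$. Expanding $L(\tilde\beta,\tilde e)\le L(\beta^*,e^*)$ and using the triangle inequality on $J$ gives
$$\tfrac12\|Hx\|_2^2\le\frac{\langle A^Tw,h\rangle}N+\frac{\langle w_2,u\rangle}{\sqrt N}+\Omega(x_J)-\Omega(x_{J^c}).$$
By equation 6, the two noise terms sum to at most $\Omega(x)/2$. Rearranging and applying the Cauchy–Schwarz inequality yields
$$\|Hx\|_2^2+\Omega(x_{J^c})\le3\,\Omega(x_J)\le3R|x|,\qquad R^2:=\frac{a^2k}\mu+b^2s. \tag{11}$$

**Applying Lemma 2.** Equation 11 implies $\Omega(x)\le4R|x|$, so $\|h\|_1\le4R|x|/a$ and $\|u\|_1\le4R|x|/b$. By equation 10,
$$\begin{aligned}
R^2\Big(\frac{\xi\log p}{a^2}+\frac1{b^2}\Big)&=\kappa k\log p+\frac{a^2}{b^2}\,\frac k\mu+s+\frac{b^2}{a^2}\,s\,\xi\log p\\
&\le\kappa k\log p+\frac{16\kappa k\log p}\theta+s+32\kappa\theta s\le32D.
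\end{aligned}$$
The left side of equation 5 is therefore at most $512D|x|^2\le N|x|^2/8192$, and Lemma 2 applies. Together with equation 11, it gives $|x|^2/8\le3R|x|$, so $|x|\le24R$.

Finally, let $\omega=1/\mu+N/n$, and let $B$ be the maximum in equation 8. Equation 10 gives $R\le6\sigma B\sqrt\omega$. By the Cauchy–Schwarz inequality,
$$\|\tilde\beta-\beta^*\|_2+\|\tilde e-e^*\|_2=\|h\|_2+\sqrt{N/n}\,\|u\|_2\le\sqrt\omega\,|x|\le6\sigma\cdot24\omega\cdot B.\qquad\square$$

## B Lemmas

**Proof of Lemma 1.** (a) The case $Z=0$ is trivial, so scale to $\tau^2+\|\nu\|_2^2=1$. The Gaussian integral and the inequality $\log(1+\tau^2)\ge\tau^2/2$ give
$$\mathbb E\,\mathrm e^{-N\|Z\|_2^2/2}=(1+\tau^2)^{-N/2}\exp\Big(-\frac{N\|\nu\|_2^2}{2(1+\tau^2)}\Big)\le\mathrm e^{-N/4}.$$
By Markov's inequality, $\mathbb P(\|Z\|_2^2<1/4)\le\mathrm e^{-N/8}$. If $\nu=0$, then $\mathbb E\,\mathrm e^{N\|Z\|_2^2/4}=2^{N/2}$, so $\mathbb P(\|Z\|_2^2>2)\le(2/\mathrm e)^{N/2}\le\mathrm e^{-N/8}$.

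(b) Independent standard normal variables $\gamma_1,\gamma_2$ satisfy $\mathbb P(\gamma_1^2+\gamma_2^2>t^2)=\mathrm e^{-t^2/2}$. Hence
$$\mathbb P(|\gamma_1|>t)\le\mathrm e^{-t^2/2},\qquad\mathbb P(|\gamma_1|\le t)^2\le1-\mathrm e^{-t^2}.$$
By the first inequality and a union bound, the upper estimate fails with probability at most $1/d$.

For the lower estimate, represent $g$ as $g'+\sqrt{v_-}\,\gamma$, where $g'\sim\mathcal N(0,\Gamma-v_-I)$ and $\gamma\sim\mathcal N(0,I)$ are independent. Among intervals of a given length, the centered one has the largest standard normal probability. Conditioning on $g'$ and taking $t^2=\frac12\log d$, we get
$$\mathbb P\big(\|g\|_\infty\le t\sqrt{v_-}\big)\le(1-d^{-1/2})^{d/2}\le\mathrm e^{-\sqrt d/2}\le\frac1{2d},$$
where the last step uses $d\ge128$. $\square$

**Proof of Lemma 2.** Define radii and sample sizes by
$$\alpha_1^2=\frac N{6400\,\xi\log p},\qquad\alpha_2^2=\frac N{6400},\qquad r_1=\Big\lfloor\frac N{100\log p}\Big\rfloor,\qquad r_2=\Big\lfloor\frac N{200}\Big\rfloor.$$
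Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, both $2\xi\alpha_1^2/r_1$ and $\alpha_2^2/r_2$ are at most $1/16$.

*A finite set.* Let $K_1\subset\mathbb R^p$ and $K_2\subset\mathbb R^n$ be the $\ell_1$ balls of radii $\alpha_1$ and $\alpha_2$. Let $V_i$ be the set of averages of $r_i$ vertices of $K_i$, with repetition allowed, and put $V=V_1\times V_2$. Counting sequences for $V_1$ and multisets for $V_2$ gives
$$\#V_1\le(2p)^{r_1}\le\mathrm e^{N/50},\qquad\#V_2\le\binom{2n+r_2-1}{r_2}\le\Big(\frac{3\mathrm eN}{r_2}\Big)^{r_2}\le(600\mathrm e)^{N/200}\le\mathrm e^{N/25}.$$
Here we used that $(3\mathrm eN/t)^t$ increases for $0<t\le3N$. Thus $\#V\le\mathrm e^{N/16}$.

By Lemma 1(a), except with probability at most $(\#V+p)\mathrm e^{-N/8}\le2\mathrm e^{-N/16}$,
$$\|Hv\|_2^2\ge\tfrac14|v|^2\ \text{ for all }v\in V,\qquad\tfrac1N\|A_{\cdot j}\|_2^2\le2\xi\ \text{ for every column }A_{\cdot j}. \tag{12}$$
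Fix a matrix $A$ with these properties.

*Averaging.* Let $x=(h,u)\ne0$ satisfy equation 5, and scale it so that $|x|=1$. Then $h\in K_1$ and $u\in K_2$, so each is the mean of a random vertex of its ball. Draw $r_1$ copies of the first random vertex and $r_2$ copies of the second, all independently. Let $X$ be the pair of their averages.

Then $X\in V$ and $\mathbb EX=x$, where the expectation is over these draws only. Jensen's inequality, equation 12 and the additivity of variance give
$$\frac14\le\frac14\,\mathbb E|X|^2\le\mathbb E\|HX\|_2^2\le\|Hx\|_2^2+\frac{2\xi\alpha_1^2}{r_1}+\frac{\alpha_2^2}{r_2}\le\|Hx\|_2^2+\frac18.$$
For the third inequality, note that $H$ sends a vertex of $K_1$ to a vector of squared length at most $2\xi\alpha_1^2$, and a vertex of $K_2$ to one of squared length $\alpha_2^2$. Hence $\|Hx\|_2^2\ge1/8$. $\square$

## C Two Examples Concerning the Statement

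These examples justify our reading of the theorem and are not part of its proof. Both have $\Sigma=I$, $k=1$ and $s=0$.

**The weights in the objective.** Use the weights $1/(2m)$ and $1/(2n)$ in equation 3, keeping equation 6. Fix $\rho$, take $N=8n$ and $p=9n$, and let $n\to\infty$. All the size conditions of the original theorem eventually hold. The following estimates hold with probability tending to one.

Let $r=y_2-A_2\tilde\beta-\sqrt n\,\tilde e$. Optimality in $e$ and Lemma 1(b) give
$$\|r\|_\infty\le\sqrt n\,\lambda_e=\tfrac14\|w_2\|_\infty\le\tfrac\sigma2\sqrt{\log n}.$$
The number of entries of $w_2$ exceeding $\sigma\sqrt{\log n}$ is binomial with mean $n^{1/2-o(1)}$, so it is at least $n^{2/5}$. Therefore
$$\|A_2(\tilde\beta-\beta^*)+\sqrt n\,\tilde e\|_2=\|w_2-r\|_2\ge\sigma n^{1/5}.$$
The bound $\mathbb P(\|A_2\|_{\mathrm{op}}>\sqrt n+\sqrt p+t)\le\mathrm e^{-t^2/2}$ for $t\ge0$ (Davidson & Szarek, 2001) gives $\|A_2\|_{\mathrm{op}}\le5\sqrt n$. The error is thus at least $\sigma n^{-3/10}/5$, whereas the claimed rate is $O(\sigma\sqrt{\log n/n})$.

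**Dependence on $\rho$.** Use equation 3 with $m=0$, and fix a large $N$ and $p=2N$. Consider the event
$$\lambda_\beta>\lambda_e\max_j\|A_{\cdot j}\|_1/\sqrt n.$$
It does not involve $\beta^*$, and its probability tends to one as $\rho\to0$. On this event, replacing $(\beta,e)$ by $(0,\,e+A\beta/\sqrt n)$ strictly decreases $L$ whenever $\beta\ne0$. Hence $\tilde\beta=0$, and the error is at least $\|\beta^*\|_2$, which can be arbitrarily large. The constants in the hypotheses therefore cannot all be uniform over $\rho\in(0,1)$.
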